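# Parallel Portfolios with Predictable Runtimes: Tight Bounds for One, Two and Three Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

A static parallel portfolio runs $n$ decision algorithms on one processor and gives each a fixed share of the time. Petrik and Zilberstein compute the best shares in time exponential in $n$, and suggest adding runtime prediction to the model. We determine how far an exact log-linear prediction can reduce the cost of computing the shares. Suppose that, apart from a difficulty factor common to all algorithms, every runtime is a power law in $k$ features of the instance. Let $L$ be the input length, and ask for a schedule whose mean runtime is within a factor $1+\epsilon$ of optimal. With one feature, polynomial time suffices. With two features, time $(L/\epsilon)^{O(\sqrt n)}$ suffices, and under the Exponential Time Hypothesis (ETH) the exponent cannot be $o(\sqrt n)$. With three features, under ETH, the exponent cannot be $o(n)$, which matches exhaustive search on arbitrary runtimes. Approximability changes at the same point. Two features admit a quasi-polynomial approximation scheme, while three make some constant factor NP-hard to achieve.

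**Keywords:** algorithm portfolios, runtime prediction, parameterized complexity, hardness of approximation

## 1 Introduction

Solvers for hard problems often complement each other, and a parallel portfolio exploits this by interleaving them until one finishes. In the model of Petrik and Zilberstein [12], each of $n$ algorithms receives a constant share of the processor. The shares are chosen to minimize the mean solution time on $m$ training instances. Their optimal method examines up to $(m+1)^{\binom n2}$ ways of dividing the instances among the algorithms. They show that exponentially many divisions can occur. They also prove NP-hardness for a general class of utilities, though not for the runtimes of decision algorithms.

These results treat the table of runtimes as arbitrary. In practice, runtimes depend on instance features, such as the numbers of variables and clauses, and algorithm selectors predict them by regression [7, 15]. Petrik and Zilberstein close by proposing to bring such predictions into parallel portfolios. One could hope that a table explained by a few features would be much easier to optimize.

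The objective of this paper is to find out how few features that takes. We consider the most favorable case, in which log runtimes are exactly linear in $k$ features and the model is known. The table below gives the time needed to come within a factor $1+\epsilon$ of the optimum on an input of length $L$. Here $f$ is any computable function.

| Features | Achievable | Impossible under ETH | For constant $\epsilon$ |
|---|---|---|---|
| $k=1$ | $\mathrm{poly}(L,\log(1/\epsilon))$ | | polynomial |
| $k=2$ | $(L/\epsilon)^{O(\sqrt n)}$ | $f(n)(L/\epsilon)^{o(\sqrt n)}$ | quasi-polynomial |
| $k\ge3$ | $(L/\epsilon)^{O(n)}$ | $f(n)(L/\epsilon)^{o(n)}$ | NP-hard for some $\epsilon>0$ |

The lower bounds are the main results. The upper bound in the last row is a grid search that ignores the features. Thus a perfect model with three features does not improve the order of the exponent at all.

In related work, Sayag, Fine and Mansour [13] give an exact algorithm with exponent $O(n)$ and prove hardness of approximation for arbitrary tables. We know of no published lower bound on the exponent, and of no hardness result for a fixed number of features. Streeter, Golovin and Smith [14] determine the approximability of schedules that change over time. Bougeret et al. [3] study indivisible processors.

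Our geometric tools come from work on clustering and covering. Searching over planar separators goes back to Hwang, Chang and Lee [6]; see also Marx and Pilipczuk [10]. Our separator lemma adapts the sampling method of Adamaszek, Har-Peled and Wiese [1], which was used for covering in [11]. The closest lower bounds are those of Cohen-Addad et al. [5], who use grids and the moment curve for low-dimensional clustering. Their reductions encode choices in the positions of cluster centers. In a portfolio, the counterparts of these positions are fixed by the model, and each algorithm has just one free real number. Our main new step, Lemma 5.4, makes these $n$ numbers encode $n$ variables with large domains.

Section 2 defines the model. Sections 3 and 4 give the algorithms for one and two features. Section 5 proves the lower bounds, and Section 6 lists open questions. Two technical proofs are in the appendix.

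## 2 Framework

Let $I$ be a list of $m$ instances, and let $\tau_j(x)\in(0,\infty]$ be the runtime of algorithm $j\in[n]=\{1,\dots,n\}$ on $x$. Infinite runtimes are used only in intermediate constructions. A *schedule* is a vector $s\ge0$ with $\sum_j s_j=1$. Its *cost* is
$$C(s)=\sum_{x\in I}\min_j\frac{\tau_j(x)}{s_j},$$
where $\tau/0=\infty$. Write $\mathrm{OPT}=\min_sC(s)$. For $0<\epsilon\le1$, a *$(1+\epsilon)$-schedule* is a rational schedule of cost at most $(1+\epsilon)\mathrm{OPT}$.

**Definition 2.1.** A *$k$-feature problem* has runtimes
$$\tau_j(x)=d(x)\,c_j\prod_{l=1}^k\phi_l(x)^{w_{jl}}.$$
The *difficulties* $d(x)$, the constants $c_j$ and the *features* $\phi_l(x)$ are positive rationals. The exponents $w_{jl}$ are integers written in unary. These numbers form the input, whose length is denoted by $L$.

The convention on exponents keeps all runtimes rational and of polynomial length. With $z(x)=(\ln\phi_l(x))_{l\le k}$, the model is the linear regression
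$$\ln\tau_j(x)=\ln d(x)+\ln c_j+\langle w_j,z(x)\rangle .$$
The difficulty acts as a weight on the instance. If the true runtimes only lie within a factor $\beta$ of the model, a $(1+\epsilon)$-schedule for the model is within $\beta^2(1+\epsilon)$ of the true optimum.

**Definition 2.2.** A *classification* is a partition $I_1,\dots,I_n$ of $I$. Its *loads* are $\Lambda_j=\sum_{x\in I_j}\tau_j(x)$. It is *valid* if, under some schedule, every instance is assigned to an algorithm that finishes it first.

The next lemma is essentially contained in Sections 3 and 4 of [12].

**Lemma 2.3.** *The minimum of $\sum_j\sqrt{\Lambda_j}$ over all classifications is $\sqrt{\mathrm{OPT}}$. It is attained by any classification that is valid for an optimal schedule. For every minimizer, the schedule $s_j\propto\sqrt{\Lambda_j}$ is optimal.*

*Proof.* The cost $C(s)$ is the minimum of $\sum_j\Lambda_j/s_j$ over classifications, with empty classes omitted. The classifications valid for $s$ attain it. By Cauchy–Schwarz, $\sum_j\Lambda_j/s_j\ge(\sum_j\sqrt{\Lambda_j})^2$, with equality when $s_j\propto\sqrt{\Lambda_j}$. □

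An optimal classification therefore yields a $(1+\epsilon)$-schedule in polynomial time. In particular, our lower bounds apply to exact methods such as that of [12].

## 3 One Feature

With one feature, all the pairwise split points of [12] lie in a single ordering of the instances.

**Theorem 3.1.** *For 1-feature problems, a $(1+\epsilon)$-schedule can be found in time polynomial in $L$ and $\log(1/\epsilon)$.*

*Proof.* Order the algorithms so that $w_1\ge\dots\ge w_n$, and order the instances $x_1,\dots,x_m$ by nondecreasing feature value. For $a<b$, the ratio $\tau_a(x_i)/\tau_b(x_i)$ is nondecreasing in $i$. Fix an optimal schedule and assign each instance to its fastest algorithm of smallest index. The assigned index is then nondecreasing in $i$.

By Lemma 2.3, $\sqrt{\mathrm{OPT}}=V(n,m)$, where $V(0,0)=0$, $V(0,i)=\infty$ for $i>0$, and
$$V(j,i)=\min_{0\le i'\le i}\Big[V(j-1,i')+\Big(\sum_{i'<t\le i}\tau_j(x_t)\Big)^{1/2}\Big].$$
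It suffices to compute the square roots, here and in the final shares, to relative precision a small constant times $\epsilon$. □

**Remark 3.2.** If the exponents are distinct and the feature values are distinct, all $\binom{m+n-1}{n-1}$ monotone classifications are valid. Indeed, the ratios $s_j/s_{j+1}$ can place the crossing points of consecutive algorithms anywhere. So the number of valid classifications is already exponential in this easy case.

## 4 Two Features

This section proves the upper bounds that make the results of Section 5 tight.

**Theorem 4.1.** *For 2-feature problems, a $(1+\epsilon)$-schedule can be found*

*(a) in time $(L/\epsilon)^{O(\sqrt n)}$, and*

*(b) in time $\exp\big(O(\epsilon^{-1}\log^4(L/\epsilon))\big)$.*

It is enough to obtain the factor $1+O(\epsilon)$ and rescale $\epsilon$.

### 4.1 Discretization

Let $M=\lceil n/\epsilon\rceil$ and $Q=M+n\le(1+\epsilon)M$. A *site* is a pair $(j,q)\in[n]\times[Q]$. It has *size* $q$ and serves instance $x$ at cost $\tau_j(x)/q$. A set of sites serves each instance by its cheapest member. Giving each algorithm a share proportional to the total size of its sites produces a schedule. The cost of that schedule is at most the total size times the total service cost.

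Let $s^*$ be optimal and put $q_j=\lceil Ms_j^*\rceil$. The sites $(j,q_j)$ with $q_j>0$ have total size at most $Q$ and service cost at most $\mathrm{OPT}/M$. Trying all vectors $(q_j)$ already gives the bound $(L/\epsilon)^{O(n)}$ for any number of features.

For $k=2$, identify each instance with a rational point $\tilde z(x)$ such that $|\langle w_j,\tilde z(x)-z(x)\rangle|\le\epsilon$ for all $j$. Choose these points with distinct first coordinates.

**Definition 4.2.** Let $J\subseteq I$, and let $P$ be a set of sites regarded as already paid for. Consider an assignment of each instance in $J$ to a site. Its *classes* are the nonempty preimages of sites outside $P$. The assignment is a *plan* for $(J,P)$ if the classes have pairwise disjoint convex hulls. The *size* of the plan is the total size of the sites of its classes. Its *cost* is the total cost of the assignment.

Assign $x$ to $(j,q_j)$ for the smallest $j$ that minimizes $\ln(c_j/q_j)+\langle w_j,\tilde z(x)\rangle$ among those with $q_j>0$. This rule divides the plane into disjoint convex sets. Hence
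$$(I,\emptyset)\text{ has a plan with at most $n$ classes, size at most $Q$, and cost at most } e^{2\epsilon}\,\mathrm{OPT}/M.\tag{1}$$

### 4.2 Separation

A *basic set* consists of the instances that lie strictly below a given line and have first coordinate in a given half-open interval. The distinct basic sets can be listed in polynomial time.

**Lemma 4.3.** *Let $\mathcal C$ be a family of $p\ge1$ nonempty sets of instances with pairwise disjoint convex hulls and positive weights of total $W$. Let $r\ge1$ be an integer. There are a symmetric difference $Y$ of $O(\sqrt r)$ basic sets and a partition of $\mathcal C$ into $\mathcal A,\mathcal B,\mathcal S,\mathcal D$ such that:*

1. *Members of $\mathcal A$ are contained in $Y$, and members of $\mathcal B$ are disjoint from $Y$.*
2. *Each of $\mathcal A$ and $\mathcal B$ has weight at most $2W/3$.*
3. *$|\mathcal S|=O(\sqrt r)$.*
4. *$\mathcal D$ has weight $O(W\log(2p)/\sqrt r)$, and is empty if $r\ge p$.*

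The proof is in Appendix A.1.

*Proof of Theorem 4.1.* (a) We define a procedure with arguments $(J,P,p,q)$. It returns a set $X$ of sites of total size at most $q$. The set $P\cup X$ will serve $J$ at least as cheaply as every plan for $(J,P)$ with at most $p$ classes and size at most $q$.

If $p=0$, return $\emptyset$. Otherwise try every combination of

- a symmetric difference $Y$ of $O(\sqrt p)$ basic sets,
- a set $S$ of $O(\sqrt p)$ sites, and
- integers $q',q''\ge0$ with $q'+q''+\mathrm{size}(S)\le q$.

For each combination, recurse on
$$(J\cap Y,\;P\cup S,\;\lfloor2p/3\rfloor,\;q')\quad\text{and}\quad(J\setminus Y,\;P\cup S,\;\lfloor2p/3\rfloor,\;q'').$$
Form the union of $S$ and the two answers. Return the union that, together with $P$, serves $J$ most cheaply.

To verify the guarantee, fix a plan. If it has no classes, there is nothing to prove. Otherwise apply Lemma 4.3 to its classes with unit weights and $r=p$, so that $\mathcal D=\emptyset$. Let $S$ consist of the sites of $\mathcal S$, and let $q',q''$ be the sizes of $\mathcal A,\mathcal B$. The plan restricts to admissible plans for the two recursive calls, and their costs add up to its cost. The guarantee follows by induction.

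A call makes $(mnQ)^{O(\sqrt p)}$ recursive calls, and $\sum_{h\ge0}\sqrt{(2/3)^hn}=O(\sqrt n)$. By (1), the call $(I,\emptyset,n,Q)$ proves part (a).

(b) Let $h=1+\lceil\log_{4/3}Q\rceil$ and $\alpha=\epsilon/(12h)$. Choose $r$ with $\sqrt r=O(\alpha^{-1}\log(2m))$ so that $\mathcal D$ in Lemma 4.3 has weight at most $\alpha W$.

Drop the argument $p$, and return $\emptyset$ when $q=0$. Otherwise try all $Y$ and $S$ built from $O(\sqrt r)$ basic sets and sites, and all integers $q',q''\ge0$ with
$$q',q''\le 3q/4,\qquad q'+q''+\mathrm{size}(S)\le(1+\alpha)q.$$
Given a plan of size at most $q$, apply the lemma with sizes as weights. Let $q'$ and $q''$ be the sizes of $\mathcal A\cup\mathcal D$ and $\mathcal B\cup\mathcal D$. They satisfy these inequalities, so the cost guarantee follows as before.

The recursion has depth at most $h$. Its answer for $(I,\emptyset,Q)$ therefore has size at most $(1+\alpha)^hQ\le e^{\epsilon}Q$. The running time is $(L/\epsilon)^{O(h\sqrt r)}$, which is the stated bound. □

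## 5 Complexity Analysis

We now prove the lower bounds. In both theorems, $f$ is an arbitrary computable function.

**Theorem 5.1.** *For 3-feature problems:*

*(a) Under ETH, no algorithm finds a $(1+\epsilon)$-schedule in time $f(n)(L/\epsilon)^{o(n)}$.*

*(b) There is a constant $\epsilon_0>0$ for which finding a $(1+\epsilon_0)$-schedule is NP-hard.*

**Theorem 5.2.** *For 2-feature problems:*

*(a) Under ETH, no algorithm finds a $(1+\epsilon)$-schedule in time $f(n)(L/\epsilon)^{o(\sqrt n)}$.*

*(b) Unless P = NP, no algorithm finds one in time polynomial in $L$ and $1/\epsilon$.*

Appendix A.2 shows that part (a) of each theorem also holds with $d\equiv1$, when the training list may repeat instances.

We use two published results. Under ETH, one cannot decide whether an $N$-vertex graph has an $r$-clique in time $f(r)N^{o(r)}$ [4]. For some constant $\gamma_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least a $\gamma_0$ fraction of the clauses [2].

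### 5.1 Encoding Constraints in Shares

**Definition 5.3.** A *block system* on $[n]$ is a list of subsets $K\subseteq[n]$, called blocks, that have size at least two and cover $[n]$. Each pair within a block has an orientation $e=(a,b)$ and an explicitly listed nonempty set $D_e$ of integers in $[-H,H]$, where $H\ge1$ is an integer. The *energy* of $\xi\in\mathbb R^n$ is
$$\Phi(\xi)=\sum_K\Big(\sum_{j\in K}\xi_j\Big)^2+\sum_{e=(a,b)}\mathrm{dist}(\xi_a-\xi_b,D_e)^2,$$
where the second sum runs over the pairs of all blocks. Put
$$\Phi^*=\min_\xi\Phi(\xi),\qquad g_j=\sum_{K\ni j}|K|,\qquad G=\sum_jg_j=\sum_K|K|^2.$$

A *pair problem* is a scheduling problem in which each instance has finite, rational runtimes on just one or two algorithms, called its *support*. We also require each algorithm to have an *anchor*, which is an instance supported on that algorithm alone.

**Lemma 5.4.** *Given a block system and a rational $0<\delta\le1/(100H)$, one can construct in polynomial time a pair problem with $n$ algorithms such that*
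$$\Big|\sqrt{\mathrm{OPT}}-G-\frac{\delta^2}{2}\Phi^*\Big|\le G(\delta H)^3.$$
*Every support is contained in a block.*

*Proof.* Let $\eta=\delta H$ and $\psi(t)=\delta t+\delta^2t^2/4$. For each pair $e=(a,b)$, write $D_e=\{t_0<\dots<t_h\}$. Create $h$ instances supported on $\{a,b\}$, of which the $i$th has runtimes
$$\tau_a=2g_a\big(\psi(t_i)-\psi(t_{i-1})\big),\qquad \tau_b=2g_b\big(\psi(-t_{i-1})-\psi(-t_i)\big).$$
Give algorithm $j$ an anchor of runtime
$$g_j^2+2g_j\Big(\sum_{e=(j,\cdot)}\psi(\min D_e)+\sum_{e=(\cdot,j)}\psi(-\max D_e)\Big).$$
On $[-H,H]$, the function $\psi$ is increasing and $|\psi|\le1.01\eta$. Fewer than $g_j$ pairs contain $j$. Hence all these runtimes are positive.

The anchors force all optimal shares to be positive. For the $i$th instance of $e$,
$$\frac{\tau_a}{\tau_b}=\frac{g_a}{g_b}\cdot\frac{1+\delta(t_i+t_{i-1})/4}{1-\delta(t_i+t_{i-1})/4},$$
which is strictly increasing in $i$. By Lemma 2.3, we may therefore restrict attention to classifications that, for each $e$, give $a$ a prefix of these instances and give $b$ the rest.

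Identify a prefix of length $i\in\{0,\dots,h\}$ with the value $t_e=t_i$. These classifications then correspond exactly to the vectors $t\in\prod_eD_e$. Their loads telescope to
$$\Lambda_j=g_j^2+2g_jy_j,\qquad y_j=\sum_{e=(j,\cdot)}\psi(t_e)+\sum_{e=(\cdot,j)}\psi(-t_e).$$

Put $u_j=\sum_{e=(j,\cdot)}t_e-\sum_{e=(\cdot,j)}t_e$ and $v=y_j/g_j$. Then $|\delta u_j/g_j|\le\eta$ and $0\le v-\delta u_j/g_j\le\eta^2/4$. By Taylor's theorem,
$$\big|\sqrt{1+2v}-1-v+v^2/2\big|\le\tfrac12|v|^3(1-2|v|)^{-5/2}\le0.55\,\eta^3.$$
Also $\frac12|v^2-(\delta u_j/g_j)^2|\le0.26\,\eta^3$. Since $\sqrt{\Lambda_j}=g_j\sqrt{1+2v}$ and $\sum_jy_j=\frac{\delta^2}{2}\sum_et_e^2$, summing over $j$ gives
$$\Big|\sum_j\sqrt{\Lambda_j}-G-\frac{\delta^2}{2}\Psi(t)\Big|\le G\eta^3,\qquad \Psi(t)=\sum_et_e^2-\sum_j\frac{u_j^2}{g_j}.\tag{2}$$

It remains to show that $\min_t\Psi(t)=\Phi^*$. In each block,
$$\Big(\sum_{j\in K}\xi_j\Big)^2+\sum_{\{a,b\}\subseteq K}(\xi_a-\xi_b)^2=|K|\sum_{j\in K}\xi_j^2.$$
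Consequently
$$\sum_K\Big(\sum_{j\in K}\xi_j\Big)^2+\sum_{e=(a,b)}(\xi_a-\xi_b-t_e)^2=\sum_et_e^2+\sum_j\big(g_j\xi_j^2-2u_j\xi_j\big).$$
Minimizing the left side over $t$ gives $\Phi(\xi)$. Minimizing the right side over $\xi$ gives $\Psi(t)$. Thus $\min_t\Psi(t)=\Phi^*$, and (2) proves the lemma. □

### 5.2 Realizing Pair Problems with Few Features

Let $\nu(v)=v_1^2-v_1v_2+v_2^2$, which is at least $1$ on nonzero integer vectors. A *lattice drawing* of a pair problem consists of distinct points $p_1,\dots,p_n\in\mathbb Z^2$, written in unary, with $\nu(p_a-p_b)=1$ for every two-element support $\{a,b\}$. For a block system, we require this of every pair within a block.

**Lemma 5.5.** *Given a pair problem and a rational $0<\zeta\le1$, one can construct in polynomial time a 3-feature problem with the same $n$ and $m$, whose optimum satisfies*
$$\mathrm{OPT}\le\mathrm{OPT}'\le(1+\zeta)\mathrm{OPT}.$$
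*If a lattice drawing is given, two features suffice.*

*Proof.* Write the support of an instance $x$ as $\{a,b\}=\{a(x),b(x)\}$, allowing $a=b$. For three features, put
$$w_j=(j,j^2,j^3),\qquad\beta_j=j^4,\qquad\pi_j=(j-a)^2(j-b)^2.$$
For two features, put
$$w_j=p_j,\qquad\beta_j=2\nu(p_j),\qquad\pi_j=\nu(p_j-p_a)+\nu(p_j-p_b)-\nu(p_a-p_b).$$
In both cases $\pi_j=0$ on the support and $\pi_j\ge1$ elsewhere. Moreover $\pi_j=\beta_j+\langle w_j,v\rangle+v_0$, for an integer vector $v$ and an integer $v_0$ that depend only on $x$.

Let $R$ be the least integer that is at least twice every ratio of two finite runtimes of the same instance. Let $\tau_*$ be the smallest anchor runtime, and let $U$ be the least integer with
$$U\tau_*>n\sum_x\tau_{a(x)}(x).$$
Put $\omega=\max_{j,j',l}|w_{jl}-w_{j'l}|$ and $B=UR^\omega$.

If $a\ne b$, choose a coordinate $l$ with $w_{al}\ne w_{bl}$. By bisection, find a positive rational $\theta$ such that
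$$\tau_b(x)\le\tau_a(x)\,\theta^{\,w_{bl}-w_{al}}\le(1+\zeta)\tau_b(x).$$
Necessarily $1/R\le\theta\le R$. If $a=b$, take $l=1$ and $\theta=1$. Define
$$\tau'_j(x)=\tau_a(x)\,\theta^{\,w_{jl}-w_{al}}\,B^{\pi_j}.$$
This has the form of Definition 2.1 with $c_j=B^{\beta_j}$ and $d(x)=\tau_a(x)\theta^{-w_{al}}B^{v_0}$. The features are $\phi_l(x)=\theta B^{v_l}$ and $\phi_i(x)=B^{v_i}$ for $i\ne l$. All these numbers have polynomial length.

On the support we have $\tau\le\tau'\le(1+\zeta)\tau$, so $\mathrm{OPT}'\le(1+\zeta)\mathrm{OPT}$. Off the support, $\tau'_j(x)\ge U\tau_a(x)$.

Let $s$ be optimal for $\tau'$. If some $s_j\le1/U$, the anchor of $j$ alone takes time at least $U\tau_*$. This exceeds the whole cost of the uniform schedule, so all shares exceed $1/U$. Algorithm $a(x)$ then finishes $x$ before time $U\tau_a(x)$, and no algorithm outside the support can finish first. Hence $\mathrm{OPT}'\ge C(s)\ge\mathrm{OPT}$. □

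**Proposition 5.6.** *Given a block system and a rational $0<\gamma\le1$, put $\epsilon=\gamma^3/(2\cdot10^4H^6)$. One can construct in polynomial time a 3-feature problem with $n$ algorithms in which the cost of any $(1+\epsilon)$-schedule distinguishes $\Phi^*=0$ from $\Phi^*\ge\gamma G$. If a lattice drawing is given, two features suffice.*

*Proof.* Apply Lemma 5.4 with $\delta=\gamma/(100H^3)$. Put $\kappa=\gamma\delta^2=2\epsilon\le10^{-4}$, so that $(\delta H)^3=\kappa/100$. Then apply Lemma 5.5 with $\zeta=\kappa/10$.

If $\Phi^*=0$, every $(1+\epsilon)$-schedule costs at most
$$G^2(1+0.01\kappa)^2(1+0.1\kappa)(1+0.5\kappa)<G^2(1+0.65\kappa).$$
If $\Phi^*\ge\gamma G$, every schedule costs at least $G^2(1+0.49\kappa)^2>G^2(1+0.98\kappa)$. □

### 5.3 The Reductions

*Proof of Theorem 5.1(a).* Take a graph on $[N]$ with at least one edge, and a clique size $r\ge2$. Encode vertex $v$ by $\sigma_v=2Nv^2+v$, a standard Sidon set construction. For $u\ne v$, the difference $\sigma_u-\sigma_v$ is nonzero and determines $(u,v)$. Indeed, its residue modulo $2N$ gives $u-v$, and the rest gives $u^2-v^2$.

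Use a single block $[n]$ with $n=r+1$. For $a<b\le r$ and $c\le r$, let
$$D_{(c,n)}=\{\sigma_v:v\in[N]\},\qquad D_{(a,b)}=\{\sigma_u-\sigma_v:u,v\text{ adjacent}\}.$$
We may take $H=3N^3$, and $G=n^2$.

If $v_1,\dots,v_r$ form a clique, set $\xi_a=\xi_n+\sigma_{v_a}$ and choose $\xi_n$ to make the sum of all coordinates zero. Then $\Phi(\xi)=0$.

Conversely, suppose $\Phi(\xi)<1/9$. Each $a\le r$ has a vertex $v_a$ with $|\xi_a-\xi_n-\sigma_{v_a}|<1/3$. The integer $\sigma_{v_a}-\sigma_{v_b}$ is at distance less than $1$ from $D_{(a,b)}$, so it belongs to that set. Hence $v_a$ and $v_b$ are adjacent for all $a<b\le r$.

Apply Proposition 5.6 with $\gamma=1/(9n^2)$. Both $L$ and $1/\epsilon$ are polynomial in $N$ and $r$. An algorithm with the excluded running time would decide the clique problem in time $f'(r)N^{o(r)}$. □

The remaining statements use sparse systems. A *bipartite constraint system* has left and right variables with domain $[N]$. Each constraint joins a left variable $a$ to a right variable $b$ and lists a nonempty relation $\Gamma\subseteq[N]^2$. Every variable occurs in some constraint.

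**Lemma 5.7.** *A bipartite constraint system with $T$ constraints can be converted in polynomial time to a block system with $H=3N^2$ and $G=17T$, by adding three variables per constraint. If the constraint system is satisfiable, then $\Phi^*=0$. If every assignment violates at least $V$ constraints, then $\Phi^*\ge V/25$.*

*Proof.* For each constraint $(a,b,\Gamma)$, add variables $a',b',c'$ and the blocks $\{a,a'\}$, $\{b,b'\}$ and $\{a',b',c'\}$. Put
$$D_{(a,a')}=\{2u:u\in[N]\},\qquad D_{(b,b')}=\{2Nv:v\in[N]\},$$
$$D_{(a',b')}=\{Nv-u:(u,v)\in\Gamma\}.$$
For the two pairs containing $c'$, allow all integers in $[-H,H]$. A satisfying assignment, with values $u,v$ at $a,b$, has energy zero when we set
$$\xi_a=-\xi_{a'}=u,\qquad\xi_b=-\xi_{b'}=Nv,\qquad\xi_{c'}=u+Nv.$$

Now take any $\xi$. Assign to each left variable $a$ the element of $[N]$ nearest to $\xi_a$, and to each right variable $b$ the element nearest to $\xi_b/N$. Suppose the three blocks of a constraint contribute less than $1/25$ to the energy.

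Then $|\xi_a+\xi_{a'}|<1/5$ and $|\xi_a-\xi_{a'}-2u|<1/5$ for some $u\in[N]$. So $\xi_a$ and $-\xi_{a'}$ are both within $1/5$ of $u$, and $u$ is the value assigned to $a$. Likewise $-\xi_{b'}$ is within $1/5$ of $Nv$, where $v$ is the value assigned to $b$. The integer $Nv-u$ is therefore within $3/5$ of $D_{(a',b')}$, and belongs to it. The map $(u,v)\mapsto Nv-u$ is injective on $[N]^2$, so the constraint is satisfied. □

*Proof of Theorem 5.1(b).* Given a 3-CNF formula, use a left variable for each clause, representing one of its at most seven satisfying assignments. Use a right variable for each Boolean variable. For each occurrence of a variable in a clause, add a constraint requiring consistency. This is a bipartite constraint system with $N=7$, in which unused domain values satisfy no constraint.

The system is satisfiable if the formula is. If every assignment falsifies a $\gamma_0$ fraction of the clauses, then at least a $\gamma_0/3$ fraction of the constraints is always violated. Apply Lemma 5.7, and then Proposition 5.6 with a positive rational constant $\gamma\le\gamma_0/(3\cdot25\cdot17)$. Since $H=147$, the resulting $\epsilon$ is an absolute constant. □

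*Proof of Theorem 5.2.* We start from the grid encoding of cliques associated with Marx's grid tiling method [9]. Given a graph with at least one edge and $r\ge2$, place a variable at each $(i,j)\in[r]^2$. Its values are vertex pairs $(u,v)$, with $u=v$ when $i=j$, and with $u,v$ adjacent otherwise. Grid neighbors with the same $i$ must agree on $u$. Grid neighbors with the same $j$ must agree on $v$. We include the restrictions on values in these relations. The result is a bipartite constraint system that is satisfiable exactly when the graph has an $r$-clique.

Lemma 5.7 gives a block system with $n\le7r^2$. It has the following lattice drawing. Put variable $(i,j)$ at $P=(3i,3j)$.

- For the constraint between $P$ and $P+(3,0)$, put the primed copies of its endpoints at $P+(1,0)$ and $P+(2,0)$, respectively. Put $c'$ at $P+(2,1)$.
- For the constraint between $P$ and $P+(0,3)$, use $P+(0,1)$, $P+(0,2)$ and $P+(1,2)$ in the same way.

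These points are distinct. Any two in one block differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$, and $\nu$ equals $1$ on those vectors.

Apply Proposition 5.6 with two features and $\gamma=1/(25G)$. The reduction takes polynomial time and $1/\epsilon$ is polynomially bounded, which proves (b). Since $\sqrt n=O(r)$, part (a) follows from the ETH bound for cliques. □

## 6 Conclusions

Under ETH, an exact log-linear runtime model lowers the order of the exponent in static portfolio scheduling only when it has at most two features. The reason is which algorithms can compete for an instance. With one feature, competition follows an ordering. With two, it has planar structure. With three, every pair of algorithms can have instances on which only that pair matters, and Lemma 5.4 turns this into full hardness.

These are worst-case results. The constant $\epsilon_0$ is small, and we have not optimized it. The hard problems also contain very large runtimes, although these act only as timeouts. We leave open the best approximation factor for three features, and whether two features admit a polynomial-time approximation scheme or an exact algorithm running in time $L^{O(\sqrt n)}$.

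## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 4.3

We use the theorem of Lipton and Tarjan [8]. The vertices of a $t$-vertex planar graph with nonnegative weights can be partitioned into $A,B,Z$ so that $|Z|\le2\sqrt{2t}$, no edge joins $A$ to $B$, and each of $A,B$ carries at most two thirds of the total weight.

**Step 1: trapezoids.** Call the members of $\mathcal C$ classes. The *spine* of a class is the segment, possibly a point, joining its leftmost and rightmost instances. Fix a box containing all instances in its interior.

For a subfamily $\mathcal R$ of at most $r$ classes, draw their spines. From each endpoint, draw a vertical segment up and down to the next spine or to the box. This divides the box into trapezoids, some of which may be triangles. The subdivision has $O(r)$ vertices and edges.

We claim that each closed trapezoid $\Delta$ meets at most four hulls from $\mathcal R$. Two of them may supply its top and bottom. Suppose another hull has a point in $\Delta$. The vertical segment from that point to its spine stays in the hull, so it avoids the top and bottom of $\Delta$. The spine therefore meets $\Delta$. It does not enter the interior of $\Delta$, so it has an endpoint on the left or right side. First coordinates are distinct, so each side accounts for at most one class. This proves the claim.

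**Step 2: sampling.** If $r\ge p$, let $\mathcal R=\mathcal C$. Otherwise form $\mathcal R$ by $r$ independent draws with probabilities proportional to weight. Put $\lambda=9\ln(2p+2)/r$.

Consider pairs $(\Delta,\mathcal E)$, where $\Delta$ is a trapezoid arising from some subfamily and $\mathcal E$ is a set of at most four classes. There are at most $(2p+2)^8$ such pairs. If the classes outside $\mathcal E$ whose hulls meet $\Delta$ weigh more than $\lambda W$, the probability that none of them is drawn is at most $e^{-\lambda r}$.

By a union bound and Step 1, there is a choice of $\mathcal R$ for which every trapezoid of its subdivision meets unsampled hulls of total weight at most $\lambda W$. Fix such a choice.

**Step 3: separation.** Join an interior point of each trapezoid to all subdivision vertices on its boundary. This triangulates the box with $O(r)$ triangles. Put the weight of each class on one closed triangle that contains one of its instances. Apply the separator theorem to the planar graph in which triangles sharing an edge are adjacent, obtaining $A,B,Z$.

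If the hull of a class meets a closed triangle of $Z$, put the class in $\mathcal S$ when it was sampled, and in $\mathcal D$ otherwise. Then $|\mathcal S|\le4|Z|$, and $\mathcal D$ weighs at most $|Z|\lambda W$. This gives properties 3 and 4.

Let $\Omega$ be the union of the closed triangles of $A$. Inside the box, its boundary consists of edges of triangles in $Z$. Each remaining hull is connected and avoids that boundary. It therefore lies in the interior of $\Omega$ or outside $\Omega$. Put its class in $\mathcal A$ or $\mathcal B$ accordingly. The weight of the class was placed in $A$ or $B$, respectively, which gives property 2.

**Step 4: description.** The boundary of $\Omega$ consists of at most $3|Z|$ interior edges, together with maximal segments along the sides of the box. Each of these maximal segments ends at a corner of the box or at an endpoint of one of the interior edges. There are thus $O(\sqrt r)$ segments in all.

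Each nonvertical segment defines a basic set, namely the instances below it, with its range of first coordinates taken half-open. Let $Y$ be the symmetric difference of these sets. By the parity test for polygons, an instance off the boundary belongs to $Y$ exactly when it lies in $\Omega$. This gives property 1. □

### A.2 Removing the Difficulty Factor

We show that Theorems 5.1(a) and 5.2(a) hold with $d\equiv1$.

In both clique reductions, $G=O(n^2)$. The finite runtimes in Lemma 5.4 lie in $[\delta,2G^2]$, and each anchor has runtime at least $1$. The two finite runtimes of an instance have ratio $O(G)$. Take $a(x)$ in Lemma 5.5 to be the first algorithm of the oriented pair. Assigning every $x$ to $a(x)$ is a prefix classification, so $\sum_x\tau_{a(x)}(x)\le2G^2$.

Consequently $R$, $U$ and $B$ are bounded by a function of $n$ alone, as are all the exponents. The ratio of any two difficulties is therefore at most $F(n)/\delta$, for a computable function $F$.

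Put $d_0=\zeta\min_xd(x)$. Replace each instance $x$ by $\lceil d(x)/d_0\rceil$ copies of difficulty $d_0$, and absorb $d_0$ into the constants $c_j$. This multiplies the cost of every schedule by a factor between $1$ and $1+\zeta$. The two cases of Proposition 5.6 remain separated, because
$$(1+0.65\kappa)(1+0.1\kappa)<1+0.98\kappa.$$
The new input length is at most a function of $n$ times a fixed polynomial in the size of the graph. Both ETH arguments therefore apply unchanged. □
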